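# Scheduling under non-reversible energy sources: a complexity dichotomy and an approximation scheme for concave costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Preemptive tasks with time windows and rational energy demands must be placed on a discrete horizon, where a time slot of total demand $x$ costs $f(x)$. Ngueveu, Artigues and Lopez showed that this problem is polynomial when $f$ is linear apart from a fixed charge, and NP-hard when $f$ is a convex two-piece function given in the input. We classify the fixed nondecreasing functions $f$ with $f(0)=0$. If $f$ is linear apart from a fixed charge, or is continuous and concave with two linear pieces, the problem is polynomial for rational parameters. For every other $f$, computing an optimal schedule is strongly NP-hard under Turing reductions, and there is no fully polynomial approximation scheme unless P = NP. For concave $f$ the hardness holds even with equal demands. We then give a deterministic polynomial-time approximation scheme for all nondecreasing concave piecewise-linear costs, with the cost function in the input and dates encoded in binary.

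**Keywords:** energy-aware scheduling, concave costs, complexity dichotomy, approximation scheme, extended formulation

**Mathematics Subject Classification:** 90B35, 90C27, 68Q17, 68W25

## 1 Introduction

The price of energy is rarely proportional to the amount drawn in a time slot. Ngueveu, Artigues and Lopez [14] introduced a scheduling model for this situation. Preemptive tasks with time windows create a demand in each slot, and the demand is met by non-reversible sources with non-linear costs. They proved that the sources can be merged into one, so the model is described by a single cost function $f$, the inverse of the efficiency function.

Two kinds of non-linearity occur in practice. Under an inclining block tariff, $f$ is convex and the demand should be spread out. Under a volume discount, or with generators that have a fixed running charge, $f$ is concave and the demand should be concentrated. The complexity analysis of [14] treats one case of each kind. A fixed charge plus a linear cost gives a polynomial problem [14, Theorem 3.3]. A convex cost with two pieces, supplied with the input, gives an NP-hard one [14, Theorem 3.4]. (The latter theorem is stated for a concave *efficiency* function. Here "concave" always refers to the *cost*.)

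This paper makes three contributions. First, we prove that concave costs are hard. Three linear pieces suffice, as do two generators with fixed charges or any strictly concave cost, even when all tasks have the same demand. Second, we extend the two theorems of [14] to a dichotomy over all fixed nondecreasing cost functions, for rational demands. Apart from the fixed-charge case, only the continuous concave functions with at most two pieces escape strong NP-hardness. Third, we give a polynomial-time approximation scheme (PTAS) for nondecreasing concave piecewise-linear costs with any number of pieces. By the first result, it cannot be made fully polynomial unless P = NP.

Section 2 reviews related work. Section 3 defines the problem and proves the dichotomy. Section 4 states the approximation theorem and reduces it to a bounded problem, which Section 5 solves by rounding an extended formulation. Section 6 concludes.

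## 2 Literature review and origin of the techniques

Work on load-dependent energy costs has concentrated on convex functions. Koutsopoulos and Tassiulas [11] relate the non-preemptive problem to bin packing, which is also the source of hardness in [14]. Burcea *et al.* [5] solve the case of unit demands and durations in polynomial time, and Liu *et al.* [12] study general non-preemptive tasks. The model of [14] was later extended to storage and time-dependent costs and treated by integer programming and matheuristics [13]. Packing arguments do not apply to concave costs, for which merging two loads never increases the cost.

Two results on concave costs are closest to ours. Chang *et al.* [6] minimize the number of busy slots for preemptive tasks with unlimited parallelism, and Theorem 3.3 of [14] rests on their algorithm. Gijswijt *et al.* [8] partition an interval graph into cliques of minimum value-polymatroidal cost by dynamic programming. This solves our problem for every nondecreasing concave $f$ when all durations equal one. To our knowledge, neither NP-hardness nor an approximation scheme was known for concave costs and arbitrary durations.

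Neighbouring problems are hard for other reasons. Active-time scheduling limits the number of tasks per slot [15]. Throughput maximization under an active-time budget [1] and maximum interval multicover [2] have all-or-nothing rewards. Our problem has neither feature. Like the reduction in [1], ours represents a binary choice by two adjacent slots.

Several of our tools are borrowed. We use the total unimodularity of matrices with consecutive ones in each row [16], from which the polynomial case follows quickly. Geometric rounding of the pieces of a concave cost is standard in buy-at-bulk network design [9], and we combine it with the shifting technique of Hochbaum and Maass [10]. Lemma 5.1 is a potential argument in the style of Szemerédi's regularity lemma; a version for words appears in [3]. Lemma 5.3 is the rounding argument of Bárány and Grinberg [4], with prices added.

## 3 Problem statement and complexity analysis

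We are given a horizon $\mathcal T=\{1,\dots,T\}$ and $n$ tasks. Task $i$ has a window $W_i=\{r_i,\dots,d_i-1\}\subseteq\mathcal T$, an integer duration $p_i\le |W_i|$ and a rational demand $b_i>0$. A *schedule* assigns $p_i$ distinct slots of $W_i$ to each task $i$. The *load* $L_t$ is the total demand of the tasks assigned to slot $t$. A *cost function* is a nondecreasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. The problem is

$$\mathrm P(f)\qquad \min\ \sum_{t\in\mathcal T} f(L_t).$$

This is problem (P′) of [14] with $f=\rho^{-1}$.

Numbers are encoded in binary, and algorithms output the slots of each task as a union of intervals. The dates $r_i,d_i$ cut the useful part of the horizon into at most $2n$ *basic intervals*, within which the slots are interchangeable.

We call $\mathrm P(f)$ *strongly NP-hard* if computing an optimal schedule is NP-hard, under polynomial-time Turing reductions, on instances where $T$, a common denominator of the demands and their numerators are polynomially bounded. Our reductions never evaluate $f$. If $f$ is piecewise linear with rational data, the one parameter that they find by enumeration can be computed directly, and they become many-one reductions to the decision problem.

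A cost function is *elementary* if, for some $a,c\ge0$ and $K>0$,

$$f(x)=ax+c\min(x,K)\qquad\text{or}\qquad f(x)=ax+c\,\mathbf 1[x>0].$$

**Theorem 3.1** *Let $f$ be a cost function.*

1. *If $f$ is elementary with rational parameters, then $\mathrm P(f)$ is solvable in polynomial time.*
2. *If $f$ is not elementary, then $\mathrm P(f)$ is strongly NP-hard, and it has no fully polynomial-time approximation scheme (FPTAS) unless P = NP.*

This is the conjunction of Theorems 3.3, 3.4 and 3.5 below. We start with a reformulation for concave costs.

Let $f$ be concave and piecewise linear. If $f$ jumps at $0$, replace it on $[0,\min_i b_i]$ by its chord, which changes the cost of no schedule. We can then write

$$f(x)=\min_{0\le j\le J}(\beta_j+\sigma_jx),\qquad 0=\beta_0<\dots<\beta_J,\quad \sigma_0>\dots>\sigma_J\ge0. \tag{1}$$

A *mode assignment* is a map $\tau:\mathcal T\to\{0,\dots,J\}$. Its level sets are $S_j=\{t:\tau(t)\ge j\}$. With $x^+=\max(x,0)$, put

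$$g(S)=\sum_i b_i\,(p_i-|S\cap W_i|)^+ ,$$

$$\Phi(\tau)=\sigma_J\sum_i p_ib_i+\sum_t\beta_{\tau(t)}+\sum_{j=1}^J(\sigma_{j-1}-\sigma_j)\,g(S_j). \tag{2}$$

**Lemma 3.2** *For $f$ as in (1), the optimum of $\mathrm P(f)$ is $\min_\tau\Phi(\tau)$. For any $\tau$, assigning each task to the slots of highest mode in its window gives a schedule of cost at most $\Phi(\tau)$.*

**Proof** The cost of a schedule is the minimum over $\tau$ of $\sum_t(\beta_{\tau(t)}+\sigma_{\tau(t)}L_t)$. Moreover,

$$\sum_t\sigma_{\tau(t)}L_t=\sigma_J\sum_i p_ib_i+\sum_{j=1}^J(\sigma_{j-1}-\sigma_j)\sum_{t\notin S_j}L_t .$$

Task $i$ uses at least $(p_i-|S_j\cap W_i|)^+$ slots outside $S_j$. Taking the slots of highest mode attains this bound for all $j$ at once. ∎

We may take $\tau$ nonincreasing on each basic interval $I$. It is then described by the numbers $|S_j\cap I|$, and the schedule of Lemma 3.2 is computed in polynomial time.

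**Theorem 3.3** *If $f$ is elementary with rational parameters, which may be part of the input, then $\mathrm P(f)$ is solvable in polynomial time.*

**Proof** After removing a jump as above, we have $J\le1$. If $J=0$, all schedules have the same cost. If $J=1$, we must minimize $\beta_1|S|+(\sigma_0-\sigma_1)g(S)$ over sets $S$. With a variable $s_I$ for each basic interval, this is the integer version of

$$\min\Big\{\beta_1\sum_I s_I+(\sigma_0-\sigma_1)\sum_i b_iv_i\ :\ v_i+\sum_{I\subseteq W_i}s_I\ge p_i,\ \ v_i\ge0,\ \ 0\le s_I\le|I|\Big\}.$$

The matrix is a consecutive-ones matrix extended by unit rows and columns, so it is totally unimodular. An optimal vertex is therefore integral. ∎

For non-concave functions we adapt the usual packing argument. The only difficulty is to find a suitable load level without any regularity assumption on $f$.

**Theorem 3.4** *If the cost function $f$ is not concave, then $\mathrm P(f)$ is strongly NP-hard and has no FPTAS unless P = NP.*

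**Proof** A monotone function that is midpoint concave on the rationals is concave. Hence there are rationals $0\le x_0<x_1$, with midpoint $\bar x$, such that $\eta=A(\bar x)-f(\bar x)>0$, where $A$ is the affine function that agrees with $f$ at $x_0$ and $x_1$. Let $s$ be the slope of $A$. Fix rationals $\xi,\kappa>0$ with $s\xi+\kappa(x_1-x_0+\xi)^2<\eta$, and put

$$\psi(x)=f(x)-A(x)-\kappa(x-\bar x)^2 .$$

On $[x_0,x_0+\xi]\cup[x_1,x_1+\xi]$, monotonicity gives $f-A\ge-s\xi$, so $\psi>-\eta=\psi(\bar x)$ there.

Take an instance of 3-Partition, which is strongly NP-complete [7]. It consists of integers $a_1,\dots,a_{3m}\in(B/4,B/2)$ of sum $mB$, to be split into $m$ groups of sum $B$. Let $\gamma=\xi/(mB)$, and let $y$ minimize $\psi$ on the grid $(\bar x+\gamma\mathbb Z)\cap[x_0,x_1+\xi]$. Then $x_0+\xi<y<x_1$. The inequality $\psi(x)\ge\psi(y)$ says that, for some real $\mu$ and all grid points $x$,

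$$f(x)\ge f(y)+\mu(x-y)+\kappa(x-y)^2. \tag{3}$$

Use $m$ slots, and let every window be the whole horizon. Create one task of duration $m$ and demand $y-B\gamma$. For each $i$, create a task of duration $1$ and demand $a_i\gamma$. In any schedule, the loads are grid points with average $y$. By (3), the cost is $mf(y)$ if all loads equal $y$, and at least $mf(y)+\kappa\gamma^2$ otherwise. So if a 3-partition exists, every schedule whose cost exceeds the optimum by less than $\kappa\gamma^2$ exhibits one.

The reduction tries all $O(mB)$ grid points of $(x_0+\xi,x_1)$ as $y$ and checks the returned schedules. Costs are at most $mf(x_1+\xi)$, so an inverse-polynomial relative error suffices. This also excludes an FPTAS. ∎

We now turn to concave costs. The reduction uses the curvature of $f$ in two places. At low loads, the curvature forces heavy tasks into a periodic pattern that encodes a truth assignment. At a higher load, it lets light tasks test the clauses.

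**Theorem 3.5** *If the cost function $f$ is concave and not elementary, then $\mathrm P(f)$ is strongly NP-hard and has no FPTAS unless P = NP, even when all tasks have the same demand.*

**Proof** We reduce from 3-SAT [7], with $q$ variables and $m$ clauses, each on three distinct variables. Put $\ell=4q$.

*Choice of the demands.* Let $K$ be the supremum of the $h\ge0$ such that $f$ is affine on $[0,h]$. As $f$ is not elementary, $K$ is finite and $f$ is not affine on $(K,\infty)$. So we can fix rationals $K<h_0<h_1<h_2$ such that

$$\eta_1=f\big(\tfrac{h_0}2\big)-\tfrac12f(h_0)>0,\qquad \eta_2=2f\big(\tfrac{h_1+h_2}2\big)-f(h_1)-f(h_2)>0 .$$

Choose an integer $G=O(m\ell)$ such that $\gamma=(h_2-h_1)/(2G)$ satisfies

$$\gamma\le h_1-h_0,\qquad 3\gamma\le h_0,\qquad 14m\gamma f(h_0)/h_0\le\eta_1/\ell .$$

For $0<r<2G$, let $\Delta_r=2f(h_1+r\gamma)-f(h_1+(r-1)\gamma)-f(h_1+(r+1)\gamma)$. Then $\eta_2=\sum_r\min(r,2G-r)\Delta_r$, and these coefficients sum to $G^2$. Hence some $r$ has $\Delta:=\Delta_r\ge\eta_2/G^2$. For this $r$, put

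$$H=h_1+(r-2)\gamma,\qquad \sigma=f(H)/H,\qquad \varphi_j=f(H+j\gamma)-f(H)\quad(0\le j\le3).$$

We have $h_0\le H$, $H+3\gamma\le h_2$ and $\Delta=(\varphi_2-\varphi_1)-(\varphi_3-\varphi_2)$. By concavity, the slopes of $f$ beyond $H$ are at most $\sigma\le f(h_0)/h_0$. Therefore

$$Z:=3m(\varphi_2+2\varphi_1)+m(\varphi_3-\varphi_2)\quad\text{satisfies}\quad Z+\Delta\le14m\gamma\sigma\le\eta_1/\ell. \tag{4}$$

The function $f(x)-\sigma x$ is concave and vanishes at $0$ and $H$. Its value at $H/2$ is at least $\eta_1$, because concavity gives $f(H/2)-f(h_0/2)\ge\frac12(f(H)-f(h_0))$. Consequently,

$$f(x)-\sigma x\ge0\ \text{ on }[0,H],\qquad f(x)-\sigma x\ge\eta_1/\ell\ \text{ on }\big[\tfrac H{2\ell},H-\tfrac H{2\ell}\big]. \tag{5}$$

*The instance.* A *frame* is an interval of $\ell$ slots, with four consecutive slots for each variable $x$. These are a guard, the slot of $x$, the slot of $\neg x$, and a second guard. A *round* consists of $2m$ frames. For $j\le m$, the three literals of clause $j$ are *marked* in frame $j$, and their negations are marked in frame $m+j$. The horizon consists of $R$ rounds, with one more unmarked frame at each end. Here $R=O(\ell G^2)$ is chosen so that $R\eta_2/G^2\ge2\ell f(h_2)+1$.

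The *heavy* tasks are:

- for each guard, a task of duration $1$ and demand $H/2$ whose window is that guard;
- for each variable and frame, a task of duration $1$ and demand $H/2$ whose window is the two literal slots;
- for each interval of $\ell$ consecutive slots, a task of duration $3q$ and demand $H/(2\ell)$ with that window.

The *light* tasks have duration $1$ and demand $\gamma$. They are:

- for each marked slot $t$, two tasks, with windows $\{t-1,t\}$ and $\{t,t+1\}$;
- for each of the first $m$ frames of a round, a *clause task* whose window is that frame.

Let $u_t$ be the heavy load of slot $t$ in a schedule. It is a multiple of $H/(2\ell)$ and at most $H$. For $t$ in a round, $u_t=H$ exactly when every heavy task whose window contains $t$ runs at $t$. The light load of a slot is at most $3\gamma$.

Define the *excess* of slot $t$ as $f(L_t)-\sigma u_t$. It is nonnegative by (5). Since $\sum_tu_t$ does not depend on the schedule, the cost equals the total excess plus a constant.

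*A satisfiable formula gives a cheap schedule.* Run each heavy task on the guards and true literal slots of its window. This is feasible, since any $\ell$ consecutive slots contain exactly $3q$ such slots. Put the two tasks of a true marked literal on its slot. Put those of a false marked literal on its two neighbours, which are a guard and a true literal slot. Put each clause task on a true literal of its clause.

Each round has $3m$ true marks and $3m$ false marks, so its excess is $Z$. The total excess is at most

$$RZ+2\ell f(h_2)\le R(Z+\Delta)-1. \tag{6}$$

*A round of excess below $Z+\Delta$ gives a satisfying assignment.* By (4) and (5), every slot of such a round has $u_t\in\{0,H\}$. Call the slot *full* if $u_t=H$. Within the round, each heavy task runs exactly on the full slots of its window. So all guards are full, and exactly one slot of each literal pair is full. Also, any $\ell$ consecutive slots of the round contain exactly $3q$ full slots. Comparing two successive windows shows that slots $t$ and $t+\ell$ of the round have the same status. Thus all its frames encode the same truth assignment, in which the full literals are true.

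The window of each light task contains a full slot. A slot that is not full and has light load $v\le3\gamma\le H$ has excess $f(v)\ge\sigma v$. Moving its light tasks to full slots adds at most $\sigma v$ there. To bound the excess from below, we may therefore assume that all light tasks of the round run on full slots.

First ignore the clause tasks. A true mark contributes $\varphi_2$ or $2\varphi_1\ge\varphi_2$. A false mark contributes $2\varphi_1$, since its two tasks cannot share a full slot. Now insert the clause tasks. Each adds at least $\varphi_3-\varphi_2$. If its clause is false, no slot of its frame carries two other light tasks, so it adds at least $\varphi_2-\varphi_1=\varphi_3-\varphi_2+\Delta$. A false clause would thus give an excess of at least $Z+\Delta$. Hence the assignment satisfies the formula.

*The reduction.* Suppose the formula is satisfiable. By (6), every schedule whose cost exceeds the optimum by less than $1$ has a round of excess below $Z+\Delta$. We try all $2G-1$ values of $r$, read an assignment from each round of the returned schedule, and test it. All numbers are polynomially bounded. Costs are at most $Tf(h_2)$, so an inverse-polynomial relative error suffices.

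*Equal demands.* Let $1/\gamma_0$ be a polynomially bounded common denominator of the demands, and replace task $i$ by $b_i/\gamma_0$ copies of demand $\gamma_0$. The optimum does not increase. Conversely, take a schedule of the copies, with loads $L_t$. Assign each original task to the $p_i$ slots of its window with largest $L_t$, and let $L'_t$ be the new loads.

The slopes $s_t=(f(L_t+\gamma_0)-f(L_t))/\gamma_0$ are nonincreasing in $L_t$, so $\sum_ts_tL'_t\le\sum_ts_tL_t$. All loads are multiples of $\gamma_0$, so concavity gives $f(L'_t)\le f(L_t)+s_t(L'_t-L_t)$. The new schedule is therefore no more expensive. ∎

Theorem 3.1 has a simple reading for several sources. If their costs $f_s$ are concave, the merged cost of [14, Theorem 3.2] is $\min_sf_s$, because $\sum_sf_s(w_s)\ge\sum_s(w_s/x)f_s(x)$ whenever $\sum_sw_s=x>0$. One linear source together with one fixed-charge source thus gives a polynomial problem. Two sources with fixed charges $0<\beta_1<\beta_2$ and rates $\sigma_1>\sigma_2$ give a strongly NP-hard one.

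## 4 Approximation scheme and reduction to a bounded problem

**Theorem 4.1** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm for $\mathrm P(f)$ when $f$ is a concave piecewise-linear cost function with rational data given in the input. A jump at $0$ is allowed, and dates may be encoded in binary.*

The theorem extends to a concave cost function given by an oracle with rational values. It suffices to interpolate $f$ at $0$ and at the points $(1+\varepsilon)^r\min_ib_i$, until these exceed $\sum_ib_i$. This changes the cost of a schedule by a factor of at most $1+\varepsilon$.

The proof occupies this section and the next. We assume that $1/\varepsilon$ is an integer and prove a ratio $1+O(\varepsilon)$. By Lemma 3.2, we have to minimize $\Phi$.

### 4.1 Bounding the number of modes

Put $k_0=2/\varepsilon^2$ and $C=(1+\varepsilon)^{k_0}$. The *bounded problem* has $k\le k_0$ positive modes, with costs $\beta_0=0$ and $1=\beta_1<\dots<\beta_k\le C$, and weights $c_j>0$. It asks to minimize

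$$\Psi(\tau)=\sum_t\beta_{\tau(t)}+\sum_{j=1}^kc_j\,g(S_j). \tag{7}$$

**Lemma 4.2** *An $\alpha$-approximation for the bounded problem yields an $\alpha(1+\varepsilon)^2$-approximation for $\mathrm P(f)$.*

**Proof** Round each positive $\beta_j$ in (1) up to a power $(1+\varepsilon)^{e_j}$ with $e_j\in\mathbb Z$. Among lines with equal intercepts, keep the one of least slope. This loses a factor of at most $1+\varepsilon$.

For an offset $o\in\{0,\dots,k_0-1\}$, group the positive modes by the value of $\lfloor(e_j-o)/k_0\rfloor$. For a group $Q$, consider maps $\tau_Q:\mathcal T\to Q\cup\{0\}$ with objective

$$\Psi_Q(\tau_Q)=\sum_t\beta_{\tau_Q(t)}+\sum_{j\in Q}(\sigma_{j-1}-\sigma_j)\,g(\{t:\tau_Q(t)\ge j\}).$$

After scaling, this is a bounded problem. Since $g$ is nonincreasing, $\tau=\max_Q\tau_Q$ satisfies $\Phi(\tau)\le\sigma_J\sum_ip_ib_i+\sum_Q\Psi_Q(\tau_Q)$.

Conversely, let $\tau^*$ minimize $\Phi$, and let $\tau_Q(t)$ be the largest element of $Q\cup\{0\}$ not exceeding $\tau^*(t)$. The terms involving $g$ are the same as in $\Phi(\tau^*)$. A slot with $\tau^*(t)=j>0$ pays $\beta_j$ in its own group. In the lower groups it pays at most $\sum(1+\varepsilon)^e$ in total, where the sum is over $e\le e_j$ with $e\equiv o\pmod{k_0}$. The average of this sum over $o$ is $\beta_j(1+\varepsilon)/(\varepsilon k_0)\le\varepsilon\beta_j$. So some offset loses a factor of at most $1+\varepsilon$, and we try them all. ∎

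### 4.2 Bounding the horizon

Let OPT be the optimum of the bounded problem. Let $O$ be an optimal assignment, with level sets $O_1\supseteq\dots\supseteq O_k$. Note that $|O_1|\le\mathrm{OPT}$.

**Lemma 4.3** *To obtain a ratio $\alpha\ge1+\varepsilon$ for the bounded problem, it suffices to obtain it in time polynomial in $T$ and the input size.*

**Proof** Write (7) in terms of the numbers $|S_j\cap I|$ for basic intervals $I$. Solve the linear relaxation and round these numbers up. The result is feasible and costs at most $\mathrm{OPT}+2nC$. This suffices if $\mathrm{OPT}\ge2nC/\varepsilon$.

Otherwise $|O_1|<2nC/\varepsilon$, so keeping at most $\lceil2nC/\varepsilon\rceil$ slots of each basic interval preserves the optimum. If some $p_i$ now exceeds $|W_i|$, replace it by $|W_i|$. This subtracts a nonnegative constant from the objective, so an $\alpha$-approximation for the new instance is one for the old instance. We run both procedures and keep the better result. ∎

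From now on the horizon is explicit, and $O$ and OPT refer to this instance.

### 4.3 Bounding the durations by a reference set

Let $c=\sum_jc_j$. Using the linear program of Theorem 3.3, compute a set $N$ that minimizes $\varepsilon|N|+c\,g(N)$. Comparison with $O_1$ gives $|N|\le\mathrm{OPT}/\varepsilon$. Write $\nu(X)=|N\cap X|$. Let $\Psi'$ be the objective (7) with each $p_i$ replaced by $p'_i=\min(p_i,\nu(W_i))$.

**Lemma 4.4** *For every $\tau$, we have $\Psi'(\tau)\le\Psi(\tau)\le\Psi'(\tau)+c\,g(N)$. Moreover, $\Psi'(O)+c\,g(N)\le(1+\varepsilon)\mathrm{OPT}$.*

**Proof** For $x\ge0$,

$$(p_i-x)^+=(p'_i-x)^++(p_i-\max(x,p'_i))^+ .$$

The last term lies between $0$ and $p_i-p'_i=(p_i-\nu(W_i))^+$, which proves the first statement.

For $x=|O_j\cap W_i|$, the last term is at least $p_i-p'_i-\mathbf 1[p_i>\nu(W_i)]\,|(O_1\setminus N)\cap W_i|$. Summing with weights $c_jb_i$ gives

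$$\Psi(O)\ge\Psi'(O)+c\,g(N)-\sum_{t\in O_1\setminus N}c\,\big(g(N)-g(N\cup\{t\})\big).$$

Each term of the last sum is at most $\varepsilon$, by the optimality of $N$. ∎

We describe $\Psi'$ by *requests*. For each level $j$ and each task with $p_i'>0$, there is a request $(W,p,j,\omega)=(W_i,p'_i,j,c_jb_i)$. Its *penalty* is $\omega(p-|S_j\cap W|)^+$. Every request satisfies

$$1\le p\le\nu(W)\le|W|. \tag{8}$$

### 4.4 Credits

It is convenient to allow extra coverage that does not occupy a slot. A *credit vector* is a vector $z\in\mathbb Q_{\ge0}^{\mathcal T}$, and we write $z(X)=\sum_{t\in X}z_t$. With $\Gamma=2kC$, define

$$\Psi'(\tau,z)=\sum_t\beta_{\tau(t)}+\Gamma z(\mathcal T)+\sum_{(W,p,j,\omega)}\omega\,\big(p-|S_j\cap W|-z(W)\big)^+ .$$

**Lemma 4.5** *From $(\tau,z)$ one can compute in polynomial time an assignment $\tau'$ with $\Psi'(\tau')\le\Psi'(\tau,z)$.*

**Proof** For fixed $\tau$, minimizing over $z$ is a totally unimodular linear program with integer right-hand sides, as in Theorem 3.3. So we may assume that $z$ is integral, with entries at most $T$.

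Remove one credit from a slot $t$. For each $j$, find the last slot $\le t$ and the first slot $\ge t$ outside $S_j$, when they exist. Give mode $k$ to all these slots, at a cost of at most $2kC=\Gamma$. Consider a request of level $j$ whose window contains $t$. Either the window lies in $S_j$, and the penalty is zero by (8), or the window gains a slot of $S_j$. So no penalty increases. Repeat until $z=0$. ∎

## 5 Extended formulation and rounding

Requests with short windows can be handled by enumerating local solutions. Requests with long windows tolerate the error made in rounding a linear program. The difficulty lies with windows of intermediate length. We choose a scale at which $O$ is almost evenly spread relative to $N$, and at that scale such requests can be split into local ones.

### 5.1 Decomposition of the horizon

The following constants are bounded in terms of $\varepsilon$ alone:

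$$\frac1\delta=\Big\lceil\frac{\Gamma}{\varepsilon^2}\Big\rceil,\quad \Lambda=\frac1{\delta^2},\quad V=\frac{12\Lambda}\delta,\quad U=\frac{4(k+1)(\Lambda+1)V}\delta,\quad \bar s=\frac{kU(1+U\Lambda)^3}{\delta^4}.$$

They are integers, and $V$ divides $U$. Append dummy slots, lying in no window, to both $\mathcal T$ and $N$, until $|N|$ is a positive multiple of $U^{\bar s}$. Then

$$|N|\le\mathrm{OPT}/\varepsilon+U^{\bar s}. \tag{9}$$

Partition $\mathcal T$ into intervals, called *cells*, each containing exactly one slot of $N$. At *scale* $s$, put $M=U^s$ and group consecutive cells into

- *segments* of $M$ cells,
- *blocks* of $VM$ cells,
- *zones* of $UM$ cells.

These partitions are nested, and the zones of scale $s$ are the segments of scale $s+1$.

Let $\lambda_j(X)=|O_j\cap X|/\nu(X)$. A zone $Z$ is *regular* if $\lambda_1(Z)\le\Lambda$ and $|\lambda_j(X)-\lambda_j(Z)|\le\delta$ for all $j$ and all segments $X\subseteq Z$. Regularity is used only in the analysis.

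**Lemma 5.1** *At some scale $s\in\{0,\dots,\bar s-1\}$, the irregular zones contain at most $\delta^2(|N|+|O_1|)$ slots of $N$.*

**Proof** At every scale, the zones with $\lambda_1>\Lambda$ contain at most $|O_1|/\Lambda=\delta^2|O_1|$ slots of $N$. To treat the other zones, define for $0\le s\le\bar s$

$$P_s=\sum_{j=1}^k\ \sum_{X\text{ segment of scale }s}\frac{\nu(X)}{1+\lambda_j(X)}\ \in[0,k|N|].$$

The density $\lambda_j(Z)$ of a zone is the average of the densities of its segments. By convexity, every zone contributes a nonnegative amount to $P_s-P_{s+1}$.

If $\lambda_1(Z)\le\Lambda$, all segment densities in $Z$ lie in $[0,U\Lambda]$. On this interval, the second derivative of $1/(1+\lambda)$ is at least $2/(1+U\Lambda)^3$. If such a zone is irregular, it therefore contributes at least

$$\frac{M\delta^2}{(1+U\Lambda)^3}=\frac{\delta^2\,\nu(Z)}{U(1+U\Lambda)^3}.$$

Some $s<\bar s$ has $P_s-P_{s+1}\le k|N|/\bar s$. At that scale, these zones contain at most $\delta^2|N|$ slots of $N$. ∎

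### 5.2 Extended formulation

Fix a scale and put $D=(\Lambda+1)VM$. Let $z^0$ be the sum of the following credits:

- $2\delta$ on each slot of $N$;
- $6\Lambda M=\delta VM/2$ on the first slot and on the last slot of each block;
- $4(k+1)D=\delta UM$ on the last slot of each zone.

Thus $z^0(\mathcal T)=4\delta|N|$.

A request is *inner* if its window lies in one zone, and *outer* otherwise. We split each inner request $(W,p,j,\omega)$ into *pieces*

$$\Big(I,\ p\,\frac{\nu(I)}{\nu(W)},\ j,\ \omega\Big),\qquad I=W\cap B,$$

one for each block $B$ that meets $W$. Penalties of pieces are defined as for requests, with credits counted. Since $x\mapsto x^+$ is subadditive, the penalty of a request is at most the total penalty of its pieces, for any $(\tau,z)$.

Each block $B$ has two kinds of *options*.

- A *pattern* $\pi$ is a mode assignment on $B$ with at most $D$ slots of positive mode. Its price $w_{B\pi}$ is $\sum_{t\in B}\beta_{\pi(t)}$ plus the penalties of the pieces in $B$ under $(\pi,z^0)$.
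- The *blank* option $*$ gives every slot mode $0$ and puts one more credit on each slot of $N\cap B$. Its price is $\Gamma\nu(B)$. By (8), the pieces in $B$ then have no penalty.

The formulation has a variable $x_{B\pi}$ or $x_{B*}$ for each option. Further variables $y_{tj}$, for $1\le j\le k$, let the slots of blank blocks take modes fractionally. The blank option is deliberately charged $1/\delta$ times its price.

$$\text{(EF)}\quad\min\ \sum_B\Big(\sum_\pi w_{B\pi}x_{B\pi}+\frac{\Gamma\nu(B)}\delta x_{B*}\Big)+\sum_{t,j}\beta_jy_{tj}+\sum_{(W,p,j,\omega)\text{ outer}}\omega\Big(p-\sum_{t\in W}Y_{tj}\Big)^+$$

subject to $x,y\ge0$ and

$$x_{B*}+\sum_\pi x_{B\pi}=1\qquad\forall B, \tag{10}$$

$$\sum_{j}y_{tj}\le x_{B*}\qquad\forall B,\ t\in B, \tag{11}$$

$$Y_{tj}=\sum_{\pi:\,\pi(t)\ge j}x_{B\pi}+\sum_{l\ge j}y_{tl}\qquad\forall B,\ t\in B,\ j. \tag{12}$$

A block has at most $(kT+1)^D$ patterns. After the usual linearization of the positive parts, (EF) is a linear program of polynomial size.

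**Lemma 5.2** *At the scale of Lemma 5.1, the optimum of (EF) is at most $\Psi'(O)+\varepsilon^2(|N|+|O_1|)$.*

**Proof** A block of a regular zone contains at most $(\Lambda+\delta)VM\le D$ slots of $O_1$, and we choose for it the pattern given by $O$. For the other blocks we choose the blank option and let $y$ describe $O$. Then $Y_{tj}=\mathbf 1[t\in O_j]$, so the mode costs and outer penalties are those of $O$. By Lemma 5.1, the blank options are charged at most $\Gamma\delta(|N|+|O_1|)\le\varepsilon^2(|N|+|O_1|)$.

It remains to consider an inner request $(W,p,j,\omega)$ in a regular zone $Z$. We show that its pieces pay at most $\omega(p-|O_j\cap W|)^+$. This is clear if $W$ lies in one block. Otherwise each piece $I$ contains an end slot of its block, so

$$z^0(I)\ge2\delta\nu(I)+6\Lambda M .$$

Let $\lambda=\lambda_j(Z)\le\Lambda$. An interval $X\subseteq Z$ contains at least $\nu(X)/M-2$ segments and meets at most $\nu(X)/M+2$. By regularity,

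$$(\lambda-\delta)\nu(X)-2\lambda M\ \le\ |O_j\cap X|\ \le\ (\lambda+\delta)(\nu(X)+2M).$$

Put $\theta_I=\nu(I)/\nu(W)\le1$. The upper bound for $W$ and the lower bound for $I$ give

$$\theta_I|O_j\cap W|-|O_j\cap I|\le2\delta\nu(I)+(4\lambda+2\delta)M\le z^0(I).$$

So the piece pays at most $\theta_I\,\omega(p-|O_j\cap W|)^+$. The $\theta_I$ sum to $1$, which completes the proof. ∎

### 5.3 Rounding

**Lemma 5.3** *Consider a sequence of finite sets of options, where each option has a price and a vector in $\{0,\dots,D\}^k$. Let a probability distribution be given on each set. In polynomial time one can choose an option in the support of each distribution so that:*

1. *the total price is at most its expectation;*
2. *over any range of consecutive sets, the sum of the chosen vectors differs from its expectation by at most $2kD$ in each coordinate.*

**Proof** Call a distribution *settled* if its support is a single option. Settled distributions are never changed. At step $r=1,2,\dots$, reoptimize the unsettled distributions among the first $r$, within their current supports. We minimize their expected total price while keeping their expected vector sum fixed. Besides the normalizations there are $k$ equations, so an optimal vertex leaves at most $k$ of them unsettled. The right-hand side is an original prefix sum minus settled vectors, so its encoding length stays polynomial. After the last step, settle each remaining distribution on its cheapest option.

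The expected price never increases. After step $r$, the expected sum of the first $r$ vectors has its original value, and at most $k$ of the first $r$ distributions change later. So every prefix has error at most $kD$, and every range has error at most $2kD$. ∎

**Lemma 5.4** *From a solution of (EF) of value $F$, one can compute in polynomial time an assignment $\tau$ with $\Psi'(\tau)\le(1+\varepsilon^2)F+4\varepsilon^2|N|$.*

**Proof** We proceed in four steps.

(a) Make each block with $x_{B*}>\delta$ entirely blank. That is, add $\sum_{\pi:\pi(t)=j}x_{B\pi}$ to $y_{tj}$ for $t\in B$, then set $x_{B*}=1$ and all $x_{B\pi}=0$. This preserves (10), (11) and $Y$. From now on, charge every blank option its true price $\Gamma\nu(B)$. The objective is still at most $F$.

(b) Apply Lemma 5.3 to the blocks, in time order. The vector of a pattern lists its numbers of slots of mode at least $j$, for $j=1,\dots,k$. The blank option has vector $0$. The total price does not increase.

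(c) Let $t$ be a slot of positive mode in a chosen pattern. Its block was not changed in (a), so $\sum_jy_{tj}\le\delta$. Put $\sum_jy_{tj}$ credits on $t$ and set all $y_{tj}$ to $0$. There are at most $F$ such slots, since each costs at least $1$. These credits therefore cost at most $\Gamma\delta F\le\varepsilon^2F$.

(d) Apply Lemma 5.3 to the slots, with $1$ in place of $D$. Slot $t$ takes mode $l\ge1$ with probability $y_{tl}$, and mode $0$ otherwise. Mode $l$ has price $\beta_l$ and vector $(\mathbf 1[l\ge j])_{j}$.

By (c), no slot receives a positive mode in both (b) and (d). Let $\tau$ give each slot the larger of its two modes. Let $z$ consist of $z^0$, the credits of the chosen blank options, and the credits from (c).

The penalties of inner requests are bounded by those of their pieces, which the prices of the chosen options cover.

Now consider an outer request $(W,p,j,\omega)$, and compare its coverage with $\sum_{t\in W}Y_{tj}$. Step (b) loses at most $2kD$ on the blocks contained in $W$, and at most $D$ on each of the at most two other blocks that meet $W$. Step (c) loses nothing, and step (d) loses at most $2k$. The total loss is at most $4(k+1)D$. Since $W$ contains the last slot of a zone, $z^0$ makes up for this loss:

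$$|S_j\cap W|+z(W)\ge\sum_{t\in W}Y_{tj}.$$

So the penalty of the request is at most its term in (EF).

Altogether, $\Psi'(\tau,z)\le F+\varepsilon^2F+\Gamma z^0(\mathcal T)$, and $\Gamma z^0(\mathcal T)\le4\varepsilon^2|N|$. Lemma 4.5 removes the credits. ∎

### 5.4 The algorithm

**Proof of Theorem 4.1** For the bounded problem with an explicit horizon, the algorithm returns the best of the following candidates, with dummy slots deleted:

- all assignments with fewer than $U^{\bar s}$ slots of positive mode;
- for each scale $s<\bar s$, the assignment obtained by solving (EF) and applying Lemma 5.4.

This takes polynomial time for fixed $\varepsilon$.

If $\mathrm{OPT}<U^{\bar s}$, then $O$ is a candidate of the first kind. Otherwise, (9) gives $|N|\le2\,\mathrm{OPT}/\varepsilon$. At the scale of Lemma 5.1, Lemma 5.2 gives $F\le\Psi'(O)+3\varepsilon\,\mathrm{OPT}\le4\,\mathrm{OPT}$. Lemma 5.4 then gives

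$$\Psi'(\tau)\le\Psi'(O)+(3+4+8)\,\varepsilon\,\mathrm{OPT}.$$

By Lemma 4.4, $\Psi(\tau)\le(1+16\varepsilon)\mathrm{OPT}$. Lemmas 4.3, 4.2 and 3.2 yield a schedule within a factor $(1+\varepsilon)^2(1+16\varepsilon)$ of the optimum. Rescaling $\varepsilon$ completes the proof. ∎

## 6 Conclusions

For rational demands and a fixed nondecreasing cost function, the scheduling problem of [14] is strongly NP-hard unless the function is elementary. Elementary functions with rational parameters give a polynomial problem. Every other concave piecewise-linear cost function with rational data admits a PTAS and, unless P = NP, no FPTAS. The PTAS also applies to any number of sources with such costs.

Two questions remain open. The exponent in the running time of our scheme grows very quickly with $1/\varepsilon$, so the scheme is not practical, and we do not know whether the exponent can be made independent of $\varepsilon$. Also, our reductions use demands that are small compared with the scale of $f$. They do not classify the variant in which $f$ is fixed and the demands must be integers.

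## References

[1] S. Albers and G. W. van der Heijden. Scheduling to maximize weighted throughput with an active-time budget. arXiv:2608.29418, 2026.

[2] M. Alimi, T. Mömke, A. Popa, and M. Ruderer. NP-hardness and a PTAS for maximum interval multicover, with applications to dense subgraphs. arXiv:2611.04889, 2026.

[3] M. Axenovich, Y. Person, and S. Puzynina. A regularity lemma and twins in words. *Journal of Combinatorial Theory, Series A*, 120(4):733–743, 2013.

[4] I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra and its Applications*, 41:1–9, 1981.

[5] M. Burcea, W.-K. Hon, H.-H. Liu, P. W. H. Wong, and D. K. Y. Yau. Scheduling for electricity cost in a smart grid. *Journal of Scheduling*, 19(6):687–699, 2016.

[6] J. Chang, S. Khuller, and K. Mukherjee. LP rounding and combinatorial algorithms for minimizing active and busy time. In *SPAA*, pages 118–127, 2014.

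[7] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] D. Gijswijt, V. Jost, and M. Queyranne. Clique partitioning of interval graphs with submodular costs on the cliques. *RAIRO Operations Research*, 41(3):275–287, 2007.

[9] S. Guha, A. Meyerson, and K. Munagala. A constant factor approximation for the single sink edge installation problem. In *STOC*, pages 383–388, 2001.

[10] D. S. Hochbaum and W. Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1):130–136, 1985.

[11] I. Koutsopoulos and L. Tassiulas. Control and optimization meet the smart power grid: Scheduling of power demands for optimal energy management. arXiv:1008.3614, 2010.

[12] F.-H. Liu, H.-H. Liu, and P. W. H. Wong. Non-preemptive scheduling in a smart grid model and its implications on machine minimization. arXiv:1602.06659, 2016.

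[13] S. U. Ngueveu, C. Artigues, N. Absi, and S. Kedad-Sidhoum. Lower and upper bounds for scheduling energy-consuming tasks with storage resources and piecewise linear costs. Preprint hal-03337821, 2021.

[14] S. U. Ngueveu, C. Artigues, and P. Lopez. Scheduling under non-reversible energy sources. *Discrete Applied Mathematics*, 208:98–113, 2016. Theorem numbers refer to hal-01163925v1.

[15] S. Saha and M. Purohit. NP-completeness of the active time scheduling problem. arXiv:2112.03255, 2021.

[16] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
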